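# Designing Optimal Identical Channels for Testing Many Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized detection, each user compresses one sample into one of $D$ messages, and a server decides which of $M$ known distributions produced the samples. We study the case in which all users must apply the same channel, where the known upper and lower bounds differ by a power of $M$. We give three results. First, we determine the worst-case sample complexity for hypotheses at total variation distance $\epsilon$. It is $\Theta(M^{1+2/(D-1)}\log M/\epsilon^2)$ for each fixed $D\ge3$, and $M^4/\epsilon^2$ up to logarithmic factors for $D=2$. Second, we compute a nearly optimal channel in polynomial time. Finally, we show that a nearly linear number of users suffices if their channels may differ, even without adaptivity and under Hellinger separation.

## 1 Introduction

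Many systems collect the same short report from everyone. Sensors ship with one quantizer, and a platform shows each customer the same feedback form. A user observes a sample from an unknown member of $\{p_1,\dots,p_M\}$ and sends one of $D$ messages. The server counts the messages and names a distribution.

To *design* such a system is to choose the channel from samples to messages. Garg and Johari [1] developed this viewpoint for ratings. They treat each item type's probability of a positive rating as a design variable, and they show that the closest two types determine the learning rate. They then characterize the optimum by local moves: if one pair is closer than the rest, it can be pushed apart.

Their levels can be moved one at a time. In hypothesis testing the distributions overlap, so changing the channel for one pair moves the others as well.

**The first question is**: *how many users does the best common channel need?* Pensia, Jog and Loh [2] studied this problem and left a polynomial gap.

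For example, let a sample consist of two independent signs, and let four hypotheses give them means $(\pm\epsilon,\pm\epsilon)$. Reporting the first sign merges two pairs of hypotheses. Reporting a uniformly chosen sign still merges one pair. Choosing the first sign with probability $2/3$ gives four equally spaced levels. In general, a single channel must avoid $\binom M2$ such collisions.

A random channel avoids them, but not by the best margin. We instead use local moves. We make all pairs repel through a potential for which pushing one pair apart, in a random direction, does no harm on average to any other pair. The resulting exponents of $M$ are as follows.

| Messages $D$ | 2 | 3 | 4 | any $D\ge3$ |
|---|---|---|---|---|
| Random channel [2], on $M$ input symbols | 5 | 3 | 7/3 | $1+4/(D-1)$ |
| Optimal, on any number of input symbols | 4 | 2 | 5/3 | $1+2/(D-1)$ |

**The second question is**: *can such a channel be found efficiently, and what is lost by giving it to everyone?*

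The paper is organized around three contributions.

**The optimal sample complexity.** Section 3 determines it up to constants for each fixed $D\ge3$, and up to logarithms for $D=2$.

**Computing a channel.** Section 4 gives an algorithm that repeatedly repairs the closest pair. It is nearly optimal even when $D$ grows with $M$.

**The price of identical channels.** Section 5 compares these bounds with different channels that are fixed in advance.

## 2 Related work

Tsitsiklis [3] showed that identical quantizers are asymptotically optimal for two hypotheses, but not for more. Sharp sample complexity bounds for two hypotheses appear in [2, 4].

The closest work is Section 5 of [2]. Its Lemma 5.7 uses a random projection to keep all output distributions at total variation distance at least
$$\frac{c\,\epsilon}{\sqrt k\,M^{2/(D-1)}\sqrt{D\log(Dk)}},$$
where $k$ is the number of input symbols. For fixed $D$, this gives $\tilde O(kM^{4/(D-1)}/\epsilon^2)$ users, where $\tilde O$ hides logarithms. That paper also proves an $\Omega(M)$ lower bound for adaptive channels, and a separate lower bound for identical ones. Our lower bound for $D\ge3$ is a routine packing argument, and we do not claim its exponent as new. To our knowledge, the channel attaining it and the $M^4$ lower bound for $D=2$ are new.

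Our main lemma is a plank theorem. For $D=2$ we apply Ball's theorem [5] directly. The case $D=3$ is an $\ell_1$ analogue of his complex plank theorem in Hilbert space [6, 7]. Obtaining a bounded function from an extremal problem follows Nazarov [8]. The averaging argument comes from separation estimates for Coulomb gases, which go back to Lieb; see Thoma [9]. Our weights are a variant of Lewis's change of density [10], and our algorithm resembles that of Moser and Tardos [11].

## 3 Model and optimization

### 3.1 Model and problem specification

We use the model of [2].

**Hypotheses.** There are known distributions $p_1,\dots,p_M$ on $[k]$, with $\mathrm{TV}(p_i,p_j)\ge\epsilon$ for $i\ne j$. The Hellinger distance $H$ is given by $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. It satisfies $H^2\le2\,\mathrm{TV}$.

**Messages.** Each of $n$ users draws an independent sample $x$ from the true distribution and sends $y\in[D]$ with probability $T(y|x)$. The users' coins are private. Under $p_i$, the messages have law $Tp_i$.

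**Objective.** The server's $M$ error probabilities must sum to at most $0.1$. The sample complexity of a family is the least $n$ for which some channel and test achieve this. Let $n^*(M,D,\epsilon)$ be its supremum over all families and all $k$.

**Notation.** Put $d=D-1$. The Euclidean norm is $|\cdot|$. For a scalar or vector valued $f$, write $\langle v,f\rangle=\sum_xv(x)f(x)$. Positive constants $c,C$ may change between lines. They depend only on $D$ unless called absolute.

### 3.2 Large deviations & the closest pair

Define the *separation* of a channel by
$$s(T)=\min_{i\ne j}H^2(Tp_i,Tp_j).$$
When $s(T)\le1$, it is within a factor of two of the large deviations rate of the optimal test. We use the following standard finite-sample form of this fact.

**Lemma 3.1.**

(a) *With channel $T$, any $n\ge2\log(10M^2)/s(T)$ users suffice.*

(b) *If every channel leaves $L\ge1$ disjoint pairs with $H^2(Tp_i,Tp_j)\le s\le1$, then at least $\log(5L)/(2s)$ users are needed.*

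Index the $N=\binom M2$ pairs by $a=(i,j)$, and let $v_a=(p_i-p_j)/\|p_i-p_j\|_1$. Identify $\mathbb R^d$ with the vectors in $\mathbb R^D$ whose coordinates sum to zero. Suppose $f:[k]\to\mathbb R^d$ has all $D$ coordinates in $[-1,1]$. Then $T_f(y|x)=(1+f_y(x))/D$ is a channel. Its output probabilities are at most $2/D$, so $H^2(T_fp_i,T_fp_j)\ge|\langle p_i-p_j,f\rangle|^2/(8D)$. Hence
$$s(T_f)\ge\frac{\epsilon^2}{2D}\min_a|\langle v_a,f\rangle|^2.\tag{1}$$

**The design problem** is to find a bounded $f$ that makes every $\langle v_a,f\rangle$ long.

### 3.3 Solving the design problem

**Theorem 3.1.** *Fix $D\ge2$. Let $M$ be sufficiently large in terms of $D$, and let $0<\epsilon\le1/(32D)$. If $D\ge3$, then*
$$n^*(M,D,\epsilon)=\Theta\!\left(\frac{M^{1+2/(D-1)}\log M}{\epsilon^2}\right).$$
*If $D=2$, then*
$$\frac{cM^4}{\epsilon^2\log^3M}\le n^*(M,2,\epsilon)\le\frac{CM^4\log M}{\epsilon^2}.$$
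*The same bounds hold, with $\epsilon=\rho^2/2$, for the worst family with pairwise Hellinger distances at least $\rho$.*

Smaller alphabets are covered by the next result.

**Theorem 3.2.** *Under the same assumptions, let $D\ge3$ and $C\log M\le k\le M$. Put $n_0=k^{1-2/d}M^{4/d}/\epsilon^2$. The worst-case sample complexity on $[k]$ lies between $cn_0/(\log M)^{2/d}$ and $Cn_0\log M$.*

The upper bounds for $D\ge3$ rest on one geometric statement.

**Lemma 3.2.** *Let $d\ge2$. Suppose $v_1,\dots,v_N\in\mathbb R^k$ satisfy $\|v_a\|_1=1$ and span a space of dimension at most $m$. There is $f:[k]\to\mathbb R^d$ with $|f(x)|\le1$ for all $x$ and*
$$\min_a|\langle v_a,f\rangle|\ge\frac{c}{\sqrt m}\left(\frac mN\right)^{1/d}.$$

All proofs are in the Appendix. For this lemma we minimize a repulsive energy plus a barrier that keeps $f$ in the unit ball. The delicate step is to show that the minimizer stays far enough from the boundary for local moves to remain cheap.

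### 3.4 Discussion

*Why binary messages are exceptional.* The exponent of $k$ in $n_0$ is $1-2/d$. Large alphabets are therefore hardest when $D\ge4$, and the alphabet size hardly matters when $D=3$. When $D=2$ the exponent is negative, and our hard family has only $O(\log M)$ symbols. Allowing a third message reduces the sample complexity from about $M^4$ to about $M^2$.

*Limitations.* For $D=2$, a factor of $\log^4M$ remains between the bounds. Our results concern the worst family, and a particular family may be much easier.

## 4 Computing approximately optimal channels

We now carry out the local moves directly. Let $\gamma=4$ if $D=2$, and $\gamma=1+2/d$ otherwise. For a small absolute constant $c_0$ and a large absolute constant $C_0$, set
$$\delta=\begin{cases}c_0M^{-2},&d=1,\\ c_0/(M\sqrt{\log M}),&d=2,\\ \tfrac13\sqrt d\,M^{-1/2-1/d},&d\ge3,\end{cases}\qquad t_0=\lceil d/\delta^2\rceil,\qquad B=C_0\sqrt{\log(MD)}.$$

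**Algorithm 1: Closest Pair Repair**

1. By semidefinite programming, find $\Sigma\succeq0$ with $\Sigma_{xx}\le1$ and $v_a^\top\Sigma v_a\ge1/M$ for all $x,a$.
2. Draw $f:[k]\to\mathbb R^d$ whose $d$ orthonormal components are independent $\mathcal N(0,\Sigma)$ vectors.
3. Repeat at most $t_0$ times. Find the $a$ minimizing $|\langle v_a,f\rangle|$, and leave the loop if this length is at least $\delta$. Otherwise draw a uniform unit vector $Z\in\mathbb R^d$, and add $2\delta\,\mathrm{sign}(v_a(x))Z$ to each $f(x)$.
4. Set $f(x)=0$ wherever $\max_y|f_y(x)|>B$. Return $T_{f/B}$.

**Theorem 4.1.** *For all $M,D\ge2$, Algorithm 1 makes $O(M^\gamma\log M)$ repairs. With probability at least $3/4$, it returns a channel with*
$$s(T)\ge\frac{c\,\epsilon^2M^{-\gamma}}{\log^2(MD)}.$$
*Conversely, for $D\ge3$, $M\ge4$ and $\epsilon\le1/4$, there is a family on which every channel has $s(T)\le C\epsilon^2M^{-\gamma}\log D$. All these constants are absolute.*

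## 5 The price of identical channels

Suppose the hypotheses are at Hellinger distance at least $\rho\le1$, and users may be given different binary channels. An adaptive tournament needs $\tilde O(M/\rho^2)$ users [2]. Without adaptivity, testing all pairs takes $\tilde O(M^2/\rho^2)$. In the related locally private model, Gopi et al. [12] give a non-interactive test that is nearly linear in $M$ and scales as $\epsilon^{-4}$. We combine log-likelihood scores like theirs with dyadic thresholds as in [2] and with random clustering.

**Theorem 5.1.** *There are binary channels $T_1,\dots,T_n$, fixed in advance, that achieve total error at most $0.1$ with $n=O(M\rho^{-2}\log^7(4M/\rho))$.*

Thus, up to logarithms, the increase from $M/\rho^2$ to $M^\gamma/\rho^4$ comes entirely from requiring the channels to be identical.

## Appendix A: Proofs

Section A.1 proves Lemma 3.1, and Sections A.2–A.3 prove Lemma 3.2. Section A.4 constructs the hard families. Sections A.5–A.7 prove the theorems.

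### A.1 Proof of Lemma 3.1

Suppose user $t$ applies $T_t$. By the Bhattacharyya bound, maximum likelihood has total error at most
$$\sum_{i\ne j}\prod_{t=1}^n\left(1-\tfrac12H^2(T_tp_i,T_tp_j)\right).\tag{2}$$
For identical channels this is at most $M^2e^{-ns(T)/2}$, which proves (a).

For (b), let $P,Q$ be the laws of the message sequence under one of the close pairs. Their two error probabilities sum to at least
$$\sum\min(P,Q)\ge\tfrac12\Big(\sum\sqrt{PQ}\Big)^2\ge\tfrac12(1-s/2)^{2n}\ge\tfrac12e^{-2ns}.$$
Summing over the disjoint pairs gives $Le^{-2ns}/2\le0.1$. ∎

### A.2 Choosing the weights

Take the vectors of Lemma 3.2, and discard any coordinate on which they all vanish.

**Lemma A.1.** *For each $d\ge2$, there are a positive probability vector $\mu$ and a matrix $\Sigma\succeq0$ with $\Sigma_{xx}\le1$ such that the following holds. The numbers $\sigma_a=(v_a^\top\Sigma v_a)^{1/2}$ are positive, and with $\lambda=\sum_a\sigma_a^{2-d}$,*
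$$\sum_a\sigma_a^{-d}v_av_a^\top\preceq\lambda\,\mathrm{diag}(\mu),\qquad\lambda\le Nm^{(d-2)/2}.$$

*Proof.* Let $\phi'(t)=t^{-d/2}$, so that $\phi(0+)=-\infty$. Choose $\Sigma$ to maximize $\sum_a\phi(v_a^\top\Sigma v_a)$ over the compact convex set $\{\Sigma\succeq0:\Sigma_{xx}\le1\}$. The value at the identity is finite, so every $\sigma_a$ is positive.

Put $A=\sum_a\sigma_a^{-d}v_av_a^\top$. First-order optimality gives $\mathrm{tr}(A\Sigma')\le\mathrm{tr}(A\Sigma)=\lambda$ for all feasible $\Sigma'$. Since $I/2$ is strictly feasible, semidefinite duality gives a diagonal matrix of trace $\lambda$ that dominates $A$. Write it as $\lambda\,\mathrm{diag}(\mu)$. Then $\lambda\mu(x)\ge A_{xx}>0$.

The matrix $\mathrm{diag}(\mu)^{-1/2}A\,\mathrm{diag}(\mu)^{-1/2}$ has rank at most $m$ and norm at most $\lambda$. Cauchy–Schwarz gives $\sum_xv_a(x)^2/\mu(x)\ge\|v_a\|_1^2=1$. Taking the trace therefore yields $\sum_a\sigma_a^{-d}\le m\lambda$. By Hölder's inequality, $\lambda\le N^{2/d}(m\lambda)^{1-2/d}$, which rearranges to the claim. ∎

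### A.3 Proof of Lemma 3.2

Take $\mu,\Sigma,\sigma_a,\lambda$ from Lemma A.1. For a scalar or vector valued function $h$ on $[k]$, put
$$\pi_a=\sigma_a^{2-d}/\lambda,\qquad z_a(h)=|\langle v_a,h\rangle|/\sigma_a.$$
Applying Lemma A.1 to each component of $h$ gives
$$\sum_a\pi_az_a(h)^2\le\sum_x\mu(x)|h(x)|^2.\tag{3}$$

**Step 1: the energy.** Fix $\delta>0$. No constant below depends on $\delta$. For $g\in\mathbb R^d$ and $\beta>0$, let
$$r(g)=(|g|^2+\delta^2)^{1/2},\qquad G_\beta(g)=-\int_1^{r(g)}t^{1-\beta}\,dt.$$
Then $\nabla G_\beta=-r^{-\beta}g$ and $-\Delta G_\beta=(d-\beta)r^{-\beta}+\beta\delta^2r^{-\beta-2}$. The potential $U_a=G_d+\sigma_a^{-1/2}G_{d-1/2}$ therefore satisfies
$$-\Delta U_a\ge\delta^2r^{-d-2}+\tfrac12\sigma_a^{-1/2}r^{1/2-d},\qquad|\nabla U_a|\le r^{1-d}+\sigma_a^{-1/2}r^{3/2-d}.\tag{4}$$

Let $\Phi(\zeta)=(1-|\zeta|^2)^{-(3d-2)}$. Minimize
$$\mathcal E(f)=\sum_aU_a(\langle v_a,f\rangle)+\lambda\sum_x\mu(x)\Phi(f(x))$$
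over all $f$ with $|f(x)|<1$ for every $x$. A minimizer exists, because the first sum is bounded and the second diverges at the boundary. For this minimizer, define
$$g_a=\langle v_a,f\rangle,\qquad u_a=\max\{1,\sigma_a/r(g_a)\},$$
$$w(x)=(1-|f(x)|^2)^{-1},\qquad J=\sum_x\mu(x)w(x)^{3d}.$$
Differentiation gives $\nabla\Phi(f)=2(3d-2)w^{3d-1}f$ and $\Delta\Phi(f)\le Cw^{3d}$.

**Step 2: the second-order condition.** For scalar $h$, the function $\zeta\mapsto\mathcal E(f+h\zeta)$ has a local minimum at $0\in\mathbb R^d$. Its Laplacian there is nonnegative, so
$$\sum_a(-\Delta U_a)(g_a)\,|\langle v_a,h\rangle|^2\le C\lambda\sum_x\mu w^{3d}|h|^2.\tag{5}$$
Summing over components extends (5) to vector valued $h$.

By (4), $-\Delta U_a\ge\frac12\sigma_a^{-d}(\sigma_a/r)^{d-1/2}$. Use this in (5) for the indices with $u_a>1$. For the other indices, use (3) and $w\ge1$. The result is
$$\sum_a\pi_au_a^{d-1/2}z_a(h)^2\le C\sum_x\mu w^{3d}|h|^2.\tag{6}$$
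Now let $h(x)$ be row $x$ of $\Sigma^{1/2}$. Then $|h(x)|\le1$ and $z_a(h)=1$, so
$$\sum_a\pi_au_a^{d-1/2}\le CJ.\tag{7}$$

**Step 3: $J$ is bounded.** For $j\ge1$, let $S_j=\{x:2^j\le w(x)<2^{j+1}\}$ and $\mu_j=\mu(S_j)$. Take $h=f\mathbf 1_{S_j}$ and write $z_a=z_a(h)$.

The derivative of $\mathcal E$ in direction $h$ vanishes. On $S_j$ we have $|f|^2\ge1/2$. Since $d\ge2$, (4) gives $|\nabla U_a(g_a)|\le2\sigma_a^{1-d}u_a^{d-1}$. Hence
$$\mu_j2^{j(3d-1)}\le\sum_a\pi_au_a^{d-1}z_a.$$
By Cauchy–Schwarz and (7),
$$\mu_j^2\,2^{j(6d-2)}\le CJ\sum_a\pi_au_a^{d-3/2}z_a^2.\tag{8}$$
Put $\theta=(d-\frac32)/(d-\frac12)\in(0,1)$, and note that $3d\theta\le3d-3$. Hölder's inequality, (6) and (3) give
$$\sum_a\pi_au_a^{d-3/2}z_a^2\le\Big(\sum_a\pi_au_a^{d-1/2}z_a^2\Big)^{\theta}\Big(\sum_a\pi_az_a^2\Big)^{1-\theta}\le C\mu_j2^{j(3d-3)}.$$
Substituting in (8) yields $\mu_j2^{3dj}\le CJ2^{-j}$. Consequently, for every integer $j_0\ge1$,
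$$J\le2^{3dj_0}+\sum_{j\ge j_0}\mu_j2^{3d(j+1)}\le2^{3dj_0}+CJ2^{-j_0}.$$
Choose $j_0$, depending only on $d$, so that the last term is at most $J/2$. Since $J$ is finite, $J\le C$.

**Step 4: no pair is close.** Suppose $|g_a|\le\delta$ for some $a$. Then (4) gives $-\Delta U_a(g_a)\ge c\delta^{-d}$. Apply (5) with $h=\mathrm{sign}(v_a)$, for which $\langle v_a,h\rangle=1$. Every term on the left is nonnegative, so
$$\delta^{-d}\le C\lambda J\le C_1\lambda,$$
where $C_1$ depends only on $d$. This is impossible for $\delta=(2C_1\lambda)^{-1/d}$. For that choice, every $a$ satisfies
$$|g_a|>\delta\ge cN^{-1/d}m^{1/d-1/2}.\qquad∎$$

### A.4 The hard families

Let $R=\lfloor M/(D+1)\rfloor$. Take $\xi_1,\dots,\xi_R\in\{\pm1\}^m$, any two of which differ in at least $m/4$ coordinates.

The alphabet consists of $D+1$ blocks $\{b\}\times[m]\times\{\pm1\}$. Let $\omega_b$ be uniform on block $b$, and let $\nu_{b,i}$ be uniform on $\{(b,x,\xi_i(x)):x\in[m]\}$. Define
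$$p_{b,i}=\frac{1-4\epsilon}{D}\sum_{b'\ne b}\omega_{b'}+4\epsilon\,\nu_{b,i}.$$
Add at most $D$ point masses on new symbols to obtain exactly $M$ hypotheses.

Two hypotheses with the same $b$ have $H^2\ge2\epsilon$. If $b\ne b'$, then block $b$ has mass $4\epsilon$ under $p_{b,i}$ and mass at least $1/(2D)\ge16\epsilon$ under $p_{b',j}$. This gives $H^2\ge4\epsilon$. All pairs therefore have $H^2\ge2\epsilon$, and hence $\mathrm{TV}\ge\epsilon$.

**Lemma A.2.** *For every channel $T$, there are a block $b$ and a matrix $A\in\mathbb R^{d\times m}$ with Frobenius norm $\|A\|_F\le1$ such that, for all $i,j$,*
$$H^2(Tp_{b,i},Tp_{b,j})\le\frac{8D^2\epsilon^2}{m}|A(\xi_i-\xi_j)|^2.$$

*Proof.* For each message $y$, mark one block that maximizes $T\omega_b(y)$. Some block $b$ is unmarked. With $q=T\omega_b$, it follows that $Tp_{b,i}\ge q/(2D)$ coordinatewise. Define
$$A(y,x)=\frac{T(y|b,x,1)-T(y|b,x,-1)}{2\sqrt{mDq(y)}},$$
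with a zero row when $q(y)=0$. Then
$$T\nu_{b,i}(y)=q(y)+\sqrt{Dq(y)/m}\,(A\xi_i)(y).$$

For $s,t\in[0,1]$ we have $((s-t)/2)^2\le(s+t)/2$, and this gives $\|A\|_F\le1$. The columns of $A$ are orthogonal to $\sqrt q$, so we may regard them as vectors in $\mathbb R^d$. The claim now follows from $(\sqrt s-\sqrt t)^2\le(s-t)^2/(4\min\{s,t\})$. ∎

**Lemma A.3.** *Let $R$ be large and $16\log R\le m\le R$. The vectors $\xi_i$ can be chosen so that every $A\in\mathbb R^{d\times m}$ with $\|A\|_F\le1$ satisfies*
$$\min_{i\ne j}|A(\xi_i-\xi_j)|\le C\left(\frac{m\log R}{R^2}\right)^{1/d}.$$

*Proof.* Choose the $\xi_i$ independently and uniformly. By Hoeffding's inequality, the distance requirement fails with probability at most $\binom R2e^{-m/8}<1/2$.

With probability at least $0.9$, the $R\times m$ matrix of signs has operator norm at most $K\sqrt R$, for an absolute constant $K$ [13, Theorem 4.4.5]. On that event, every admissible $A$ has $\sum_i|A\xi_i|^2\le K^2R$. At least $R/2$ of the points $A\xi_i$ then lie in $Q=[-2K,2K]^d$.

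Cut $Q$ into $\ell^d$ equal cubes, where
$$\ell=\left\lfloor\left(\frac{R^2}{100\,dm\log R}\right)^{1/d}\right\rfloor\ge1.$$
Fix $A$. Condition on the set of indices whose points lie in $Q$, and suppose it has size $t\ge R/2$. These points are conditionally i.i.d. By Maclaurin's inequality, the chance that they occupy distinct cubes is largest when the cubes are equally likely. It is therefore at most $\exp(-\binom t2/\ell^d)\le R^{-6dm}$.

The Frobenius unit ball has a $1/(\ell\sqrt m)$-net of size at most $(3\ell\sqrt m)^{dm}\le R^{2dm}$. By a union bound, with positive probability the distance requirement holds and every matrix in the net maps two of the vectors into one cube. Such a pair is at distance at most $4K\sqrt d/\ell$. Passing from the net to an arbitrary $A$ adds at most $2/\ell$. ∎

### A.5 Proofs of Theorems 3.1 and 3.2

**Upper bounds.** The vectors $v_a$ span a space of dimension at most $m=\min\{k,M\}$. For $D\ge3$, Lemma 3.2 and (1) give a channel with
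$$s(T)\ge c\epsilon^2m^{2/d-1}M^{-4/d}\ge c\epsilon^2M^{-1-2/d}.$$

For $D=2$ we use Ball's theorem [5]: given $N$ functionals of norm one on a real Banach space, some point of the unit ball makes each of them at least $1/N$ in absolute value. Applying it in $\ell_\infty^k$ and using (1) gives $s(T)\ge\epsilon^2/M^4$. Lemma 3.1(a) now yields all the upper bounds.

**Lower bound for $D\ge3$.** Let $m\in[R,2R)$ be a power of two, and let the $\xi_i$ be distinct rows of a Hadamard matrix. Given $T$, take $b$ and $A$ from Lemma A.2. Orthogonality gives $\sum_i|A\xi_i|^2\le m\le2R$. At least $R/2$ of the points $A\xi_i$ therefore lie in $[-2,2]^d$.

Cut this cube into $\lfloor(R/4)^{1/d}\rfloor^d$ equal cubes, and pair up the points within each. At most $R/4$ points are left over. We obtain at least $R/8$ disjoint pairs at distance at most $CR^{-1/d}$. By Lemma A.2, their outputs have $H^2\le C\epsilon^2M^{-1-2/d}$. Lemma 3.1(b) gives the bound, including the factor $\log M$.

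**The remaining lower bounds.** Lemmas A.2, A.3 and 3.1(b), with $L=1$, give
$$n\ge\frac{cm}{\epsilon^2}\left(\frac{M^2}{m\log M}\right)^{2/d}.$$
For $D=2$, take $m=\lceil16\log R\rceil$. For Theorem 3.2, take $m=\lfloor(k-D)/(2D+2)\rfloor$.

**Hellinger separation.** The upper bounds apply because $H\ge\rho$ implies $\mathrm{TV}\ge\rho^2/2$. The lower bounds apply because the hard families have $H^2\ge2\epsilon$. ∎

### A.6 Proof of Theorem 4.1

Constants in this section and the next are absolute.

**Feasibility.** Apply Lemma A.1 with a large exponent $d'$ in place of $d$, and with $m=M-1$. It gives $\sigma_a^2\ge N^{-2/(d'-2)}/(M-1)>1/M$. The program in step 1 is therefore feasible. Also $\delta^2\le d$, so $t_0\delta^2\le2d$. The definition of $\delta$ gives $t_0=O(M^\gamma\log M)$.

**Size of $f$.** Each $f(x)$ evolves as a martingale, so after the loop
$$\mathbb E|f(x)|^2\le d+4\delta^2t_0\le9d.$$
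By convexity, $g_a=\langle v_a,f\rangle$ obeys the same bound. For $|e|\le1$ we have $\mathbb E\exp(t\,e\cdot Z)\le\exp(t^2/(2d))$. Each $f_y(x)$ is therefore sub-Gaussian with variance proxy $9$.

**Number of repairs.** Let $G(t)$ be $t$, $\log t$ or $-t^{2-d}$, according as $d=1$, $d=2$ or $d\ge3$. Newton's shell theorem states that, for every vector $g$ and real $t$,
$$\mathbb E\,G(|g+tZ|)=G(\max\{|g|,|t|\}).$$
A repair adds a scalar multiple of $Z$ to every $g_a$, and it adds $2\delta Z$ to one of length less than $\delta$. It thus increases $\sum_aG(|g_a|)$ by at least $G(2\delta)-G(\delta)$ in conditional expectation.

Initially $g_a$ is an isotropic Gaussian with variance at least $1/M$ per component. Let $\tau\le t_0$ be the number of repairs. We compare the initial and final expectations of the sum.

- If $d=1$, then $\mathbb E\tau\le3N/\delta$.
- If $d=2$, then initially $\mathbb E\log|g_a|\ge-\frac12\log M$. Hence $\mathbb E\tau\le N\log(18M)/(2\log2)$.
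- If $d\ge3$, then initially $\mathbb E|g_a|^{2-d}\le(M/2)^{(d-2)/2}/\Gamma(d/2)\le(9M/d)^{(d-2)/2}$. Hence $\mathbb E\tau\le2N\delta^{d-2}(9M/d)^{(d-2)/2}\le M^{1+2/d}$.

In each case $\mathbb E\tau\le t_0/9$, provided $c_0$ is small. With probability at least $8/9$, the loop therefore ends with $|g_a|\ge\delta$ for all $a$.

**Truncation.** A given $f(x)$ is set to zero with probability at most $2De^{-B^2/18}$. By Cauchy–Schwarz, the lengths of the resulting changes in the $g_a$ have expected sum at most
$$3N\sqrt{2dD}\,e^{-B^2/36}\le\delta/20,$$
provided $C_0$ is large. With probability at least $0.9$, no $g_a$ changes by more than $\delta/2$. Both events hold with probability above $3/4$. Then (1) gives $s(T_{f/B})\ge\epsilon^2\delta^2/(8DB^2)$, which implies the stated bound.

**Converse.** On $\{\pm1\}^M$, take $p_i(x)=2^{-M}(1+2\epsilon x_i)$. These distributions are at total variation distance $\epsilon$. Let $X$ be uniform, and let the corresponding message $Y$ have law $q$. Put $\zeta_i(y)=\sqrt{q(y)}\,\mathbb E[X_i|Y=y]$.

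Since $Tp_i\ge q/2$, we have $H^2(Tp_i,Tp_j)\le2\epsilon^2|\zeta_i-\zeta_j|^2$. Pinsker's inequality and the independence of the $X_i$ give
$$\sum_i|\zeta_i|^2\le2\sum_iI(X_i;Y)\le2I(X;Y)\le2\log D.$$
The $\zeta_i$ are orthogonal to $\sqrt q$. At least half of them therefore lie in a $d$-dimensional ball of radius $r=2\sqrt{(\log D)/M}$. By volume comparison, two are within $8rM^{-1/d}$ of each other. Hence $s(T)\le512\,\epsilon^2M^{-1-2/d}\log D$. ∎

### A.7 Proof of Theorem 5.1

We use Bartal's decomposition [14]. For any $M$-point metric space and any $R>0$, there is a random partition into clusters of diameter at most $R$ that separates each pair $i,j$ with probability at most $K\,\mathrm{dist}(i,j)\log M/R$. Here $K$ is an absolute constant.

Put $\ell=\log(4M/\rho)$ and $\eta=\rho^2/32$. Draw a binary channel as follows.

1. Choose $r$ uniformly from the $O(\ell)$ numbers $2^t\rho\le2$ with integer $t\ge0$. Partition the hypotheses in the metric $H$, with $R=4Kr\log M$. Choose a cluster $S$ with probability $|S|/M$.
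2. Let $\bar p$ be the mean of the cluster. For $l\in S$, put $\tilde p_l=(1-\eta)p_l+\eta\bar p$ and $\psi_l=\log(\tilde p_l/\bar p)$, with $\psi_l=0$ where $\bar p=0$. The ratio lies in $[\eta,M]$, so $|\psi_l|\le2\ell$. Let $F=\sum_{l\in S}\pm\psi_l$, with independent uniform signs.
3. Choose $b$ uniformly from the $O(\ell)$ numbers $\pm2^t\eta$ with integer $t\ge0$ and $|b|\le4M\ell$. On input $x$, send $1$ with probability $\varphi_b(x)=(F(x)/b)\,\mathbf 1\{1/2<F(x)/b\le1\}$.

Pointwise, $|F-\sum_bb\varphi_b|\le\eta/2$ and $\sum_bb^2\varphi_b\le2F^2$.

Fix $i\ne j$. Condition on the scale with $r\le H(p_i,p_j)<2r$, and on a cluster $S$ containing both $i$ and $j$. In the next two steps, expectations are over the signs.

**Signal.** Since $H(p_l,\tilde p_l)\le\sqrt{2\eta}=\rho/4$,
$$\langle p_i-p_j,\psi_i-\psi_j\rangle\ge\langle\tilde p_i-\tilde p_j,\log(\tilde p_i/\tilde p_j)\rangle\ge H^2(\tilde p_i,\tilde p_j)\ge r^2/4.$$
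Some $l$ therefore has $|\langle p_i-p_j,\psi_l\rangle|\ge r^2/8$. By Jensen's inequality, $\mathbb E|\langle p_i-p_j,F\rangle|\ge r^2/8$. Hence
$$\mathbb E\sum_b|b|\,|\langle p_i-p_j,\varphi_b\rangle|\ge r^2/16.\tag{9}$$

**Noise.** By convexity of $H^2$, every $p_l$ and $\tilde p_l$ with $l\in S$ is within $R$ of $\bar p$. For $u\ge\eta$ we have $|\log u|\le C\ell|\sqrt u-1|$. Thus $\langle\bar p,\psi_l^2\rangle\le C\ell^2R^2$. The inequality $p_i\le2\bar p+2(\sqrt{p_i}-\sqrt{\bar p})^2$ gives the same bound under $p_i$, and likewise under $p_j$. Therefore
$$\mathbb E\sum_bb^2\langle p_i+p_j,\varphi_b\rangle\le C|S|\ell^4r^2.\tag{10}$$

**Conclusion.** Bernoulli laws with means $u,u'$ have $H^2\ge(u-u')^2/(2(u+u'))$. By (9), (10) and Cauchy–Schwarz, the expected sum over $b$ of the squared Hellinger distances between the two outputs is at least $cr^2/(|S|\ell^4)$.

The correct scale has probability at least $c/\ell$, and so does each $b$. At that scale, $i$ and $j$ share a cluster with probability at least $1/2$. Their cluster is then chosen with probability $|S|/M$. Averaging over all the choices gives
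$$\mathbb E\,H^2(Tp_i,Tp_j)\ge\frac{c\rho^2}{M\ell^6}.$$
Draw $n=\lceil CM\ell^7/\rho^2\rceil$ independent channels in this way. The expectation of (2) is at most $0.1$, so some fixed sequence of channels achieves that error. ∎
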